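# Widening Can Lower the Model Rank of a Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The model rank of a target function is the smallest number of samples from which the target can be linearly stable. It is known that widening a network never raises it. In this work, we ask whether widening can lower it, and we determine the order of the largest possible effect for two-layer networks with $d$ inputs. For tanh networks on binary patterns of variable amplitude, we exhibit a target whose model rank is at least $d^2/8$ at its minimal width $d/2$ and exactly $2d$ at width $d$. A gain of order $d$ is the largest possible. When the inputs fill $\mathbb R^d$, the gain is bounded independently of $d$ for every analytic activation. Even there, for the activation $t^p$, widening can remove a constant fraction of the model rank if and only if $p\ge3$. Finally, the lowest model rank of a cubic target can require $(1/2-o(1))d$ times its minimal width, which is again of optimal order. Thus the rank hierarchy can keep changing long after the function space has stopped growing.

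## 1 Introduction

Can a model need fewer samples because it has more parameters? In linear regression it cannot, since adding features never reduces the dimension of the space to be determined. For nonlinear models, Zhang et al. [1] replace this dimension by the *model rank* of the target: the smallest dimension of a tangent function space among all parameters that represent it. They prove that this is the sample size at which the target becomes linearly stable. It is called the optimistic sample size in [2].

A main result of [1] is the *free expressiveness* property
$$\operatorname{rank}_{\rm wide}(f^*)\le \operatorname{rank}_{\rm narrow}(f^*).\tag{1}$$
Existing computations suggest equality. It holds for two-layer tanh neural networks (NNs) on $\mathbb R^d$ [1, 2]. At any depth, Grohs and Trödler [3] show that a tanh-NN on $\mathbb R^d$ loses rank only through idle or duplicated neurons, and networks without such neurons are identifiable [4].

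Other kinds of rank loss have been studied at a fixed width. The rank can vary among ReLU parameters that represent one function [5]. For monomial activations, rank-deficient configurations form the Terracini loci [6], which have been related to non-unique decompositions of cubics [7] and to nodal curves [8]. To our knowledge, these works do not ask whether a wider representation can have lower rank than *every* narrowest one.

We show that it can. In Section 2, we define the gain from widening and bound it by $d+1$. In Section 3, we show that tanh-NNs attain this order on a simple input set. In Section 4, we turn to inputs in $\mathbb R^d$, where the gain is bounded but (1) can still be strict. All proofs are in the Appendix.

## 2 Gain from widening

Fix an input set $\Omega\subseteq\mathbb R^d$ and a differentiable activation $\sigma$. The width-$m$ model and its tangent function space are
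$$f_\theta(x)=\sum_{l=1}^m a_l\sigma(w_l\cdot x),\qquad T_\theta=\operatorname{span}\{\sigma(w_l\cdot x),\ a_l\sigma'(w_l\cdot x)x_j\}_{l\in[m],\,j\in[d]},$$
where all functions are regarded as functions on $\Omega$. Targets are always nonconstant and representable at some width. The model rank of $f^*$ at width $m$ is
$$R_m(f^*)=\min\{\dim T_\theta:\ \theta\text{ has width }m,\ f_\theta=f^*\}.$$
Following [1, Lemma 1], $f^*$ is *linearly stable* for given samples if it has a representation $\theta$ such that no nonzero element of $T_\theta$ vanishes at all sampled inputs. This requires at least $R_m(f^*)$ samples.

**Definition 1 (minimal width, optimal width and gain).** The *minimal width* $m_{\min}(f^*)$ is the least width that represents $f^*$. Let $R_\infty(f^*)=\min_mR_m(f^*)$. The *optimal width* $m_{\rm opt}(f^*)$ is the least width attaining $R_\infty(f^*)$. The *gain* is
$$G(f^*)=R_{m_{\min}}(f^*)/R_\infty(f^*).$$

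**Proposition 1 (general limits, see Appendix A for proof).** *For any $\Omega$, $\sigma$ and $f^*$, the sequence $R_m$ is nonincreasing and*
$$m_{\min}\le m_{\rm opt}\le R_\infty\le R_{m_{\min}}\le(d+1)m_{\min}.$$
*In particular, $G\le d+1$ and $m_{\rm opt}/m_{\min}\le d+1$.*

Both ratios equal $1$ for tanh-NNs on $\mathbb R^d$. We will see that each can be of order $d$.

## 3 Rank descent for tanh-NNs on binary patterns

Let $\sigma=\tanh$, and consider
$$\Omega=\{rs:\ r\in\mathbb R,\ s\in\{\pm1\}^d\},\qquad f^*(x)=\sum_{i=1}^d\sigma(x_i).\tag{2}$$
An input is a binary pattern $s$ with amplitude $r$. Since $|x_1|=|x_2|$ on $\Omega$,
$$\sigma(x_1)+\sigma(x_2)=2\sigma\big((x_1+x_2)/2\big).\tag{3}$$
Hence $d/2$ neurons represent $f^*$.

Merging neurons in this way raises the rank. The $d$ neurons $\sigma(x_i)$ all have the same derivative $\sigma'(r)$, so their $d^2$ input weights contribute only $d$ tangent directions. A merged neuron has a new derivative and contributes about $d$ new directions. The next theorem shows that no other way of saving neurons avoids a cost of this order.

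**Theorem 1 (rank descent, see Appendix B for proof).** *Let $d\ge10$ be even. The target (2) has $m_{\min}=d/2$ and $m_{\rm opt}=d$. Moreover,*
$$\tfrac12m(d-m)\le R_m(f^*)\le 2d+(d-m)(d-2)\qquad\text{for } d/2\le m<d,$$
*and $R_m(f^*)=2d$ for $m\ge d$. In particular, $G(f^*)\ge d/16$.*

| width | parameters | model rank of $f^*$ |
|---|---|---|
| $d/2$ | $d(d+1)/2$ | at least $d^2/8$ |
| $d/2<m<d$ | $m(d+1)$ | $\Theta(d(d-m))$ |
| $m\ge d$ | $m(d+1)$ | $2d$ |

*Table 1: Model rank of the target (2) at different widths.*

For $d=784$, doubling the minimal width lowers the model rank from at least $76832$ to $1568$. The lower value is attained with random samples.

**Corollary 1 (sample size for linear stability, see Appendix B for proof).** *Draw inputs $rs$ independently, with $s$ uniform on $\{\pm1\}^d$ and $r$ drawn independently from a density. At any width $m\ge d$, the target (2) is linearly stable from $2d$ samples with probability tending to $1$ as $d\to\infty$. At width $d/2$, it is not linearly stable from any set of fewer than $d^2/8$ samples.*

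The separation persists if the hidden neurons have biases (Remark 1 in Appendix B).

## 4 Rank descent for NNs on $\mathbb R^d$

### 4.1 A dimension-free bound on the gain

A gain that grows with $d$ requires structured inputs.

**Theorem 2 (bounded gain, see Appendix C.2 for proof).** *Let $\Omega=\mathbb R^d$ and let $\sigma$ be analytic on $\mathbb R$. For every target:*

*(i) $G\le3$ if $\sigma$ is not a polynomial;*

*(ii) $G\le(p+1)^4$ if $\sigma$ is a polynomial of degree $p$.*

### 4.2 A constant-fraction gain for monomial activations

For $\sigma(t)=t^p$, the targets are the nonzero forms of degree $p$. The space of forms has dimension $N=\binom{d+p-1}{p}$.

**Theorem 3 (degree threshold, see Appendix C.3 for proof).** *Let $\Omega=\mathbb R^d$ and $\sigma(t)=t^p$.*

*(i) If $p\le2$, then $G=1$ for every target.*

*(ii) If $p\ge3$, there is $c_p>0$ such that, for all sufficiently large $d$, some target satisfies*
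$$R_\infty\le R_{m_{\min}}-c_pd^p\le(1-c_p)R_{m_{\min}}.$$

The target is a generic form of degree at most $p-2$ in a marked group of variables. A wide network represents it with sparse neurons, whose tangent functions miss many monomials. The difficulty is to bound the rank of all narrowest representations, which we cannot describe explicitly. We do so by showing that most of their weights are algebraically independent.

### 4.3 Rank descent after the function space saturates

For $p\ge3$ and $d\ge6$, width $2\lceil N/d\rceil$ already represents every form [9, 10]. The rank hierarchy can change much later.

**Theorem 4 (late descent, see Appendix C.4 for proof).** *Let $\Omega=\mathbb R^d$ and $\sigma(t)=t^3$, with $d\ge7$ odd. There is a target with*
$$R_m(f^*)=\begin{cases}N,&m_{\min}\le m<N-d^2,\\ N-1,&m\ge N-d^2.\end{cases}$$
*In particular, $m_{\rm opt}/m_{\min}\ge(N-d^2)/(2\lceil N/d\rceil)=(1/2-o(1))d$.*

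Thus the function space is complete by width about $d^2/3$, while the rank hierarchy still changes at width about $d^3/6$.

## 5 Conclusions and discussion

For two-layer networks, we obtain three answers.

*(1) How much widening can lower the model rank:* by a factor of order $d$, and no more.

*(2) What remains when the inputs fill $\mathbb R^d$:* a bounded factor for each analytic activation. For $t^p$ with $p\ge3$, the largest gain stays away from $1$ as $d$ grows.

*(3) How wide the network may have to be:* of order $d$ times the minimal width, and no more.

These results concern linear stability, and we prove nothing about training dynamics. They do give a test of the hypothesis of [1] that training prefers linearly stable solutions. There, condensation onto few distinct neurons is taken as evidence for the hypothesis. For the target (2), fewest neurons and lowest rank select different representations, so an experiment with between $2d$ and $d^2/8$ samples could tell the two preferences apart.

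Our constants $c_p$ are very small, and we do not determine the largest gain for $t^p$. We also leave open whether tanh-NNs have a gain of order $d$ when the amplitude $r$ is fixed.

## Appendix A. Details of the general limits

Call $\theta$ *reduced* if all $a_l\ne0$ and the neurons $\sigma(w_l\cdot x)$ are linearly independent on $\Omega$.

**Lemma 1 (reduction).** *For every representation $\theta$ of a target, there is a reduced representation $\theta'$ of no greater width with $T_{\theta'}\subseteq T_\theta$.*

*Proof.* Among the neurons with $a_l\neq0$, choose a basis of their span. Expand the target in this basis and discard zero terms. All tangent functions of the resulting network lie in $T_\theta$. ∎

*Proof of Proposition 1.* Splitting a neuron into two copies, each with half its output weight, preserves $f_\theta$ and $T_\theta$. Hence $R_m$ is nonincreasing, as in [1]. By Lemma 1, $R_\infty$ is attained by a reduced representation. Its neurons are independent elements of its tangent space, so $m_{\rm opt}\le R_\infty$. The last inequality counts parameters. ∎

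## Appendix B. Details for tanh-NNs

### B.1 Theoretical preparation

**Lemma 2 (change of activation).** *On the set $\Omega$ in (2), a relation*
$$\sum_l\big[\alpha_l\sigma(w_l\cdot x)+(v_l\cdot x)\sigma'(w_l\cdot x)\big]=0$$
*holds for $\sigma=\tanh$ if and only if it holds for $\sigma=\sinh$.*

*Proof.* Both functions are odd and analytic on $\mathbb R$, and all their odd Taylor coefficients are nonzero. Expanding in $r$, either relation is equivalent to
$$\sum_l\big[\alpha_l(w_l\cdot s)^q+q(v_l\cdot s)(w_l\cdot s)^{q-1}\big]=0$$
for all odd $q$ and all $s\in\{\pm1\}^d$. ∎

**Lemma 3 (linear functions on the cube).** *Let $d\ge4$ and $c\ne0$. Suppose that*
$$\sum_{l=1}^ka_l\sinh(w_l\cdot s)=c\sum_{i=1}^ds_i\qquad\text{on }\{\pm1\}^d.\tag{4}$$
*Then:*

*(i) $k\ge d/2$;*

*(ii) for $h=0$, and for every integer $1\le h\le\lceil(d-k)/2\rceil$,*
$$\dim\operatorname{span}\{s_j\cosh(w_l\cdot s)\}_{j,l}\ge(h+1)(d-2h).$$

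*Proof.* (i) We use the classical substitution argument for the rank of the W tensor. We claim that $c_0+c\sum_{i\le d}s_i$, with $c\neq0$, is not a combination of fewer than $d$ exponentials $e^{w\cdot s}$.

In any such combination with $d\ge1$, some exponential has last weight $\omega\ne0$. The operator
$$\phi\mapsto e^{-\omega}\phi(\cdot,1)-e^{\omega}\phi(\cdot,-1)$$
kills it and maps the others to multiples of exponentials. It maps the affine function to one of the same type in $d-1$ variables, with slope $-2c\sinh\omega\ne0$. The claim follows by induction. Applied to (4), it gives $2k\ge d$.

(ii) **Step 1: Rewrite (4).** Give $\mathbb R^k$ the entrywise product. Put
$$t_i=(\tanh w_{li})_{l\in[k]},\qquad t_J=\prod_{i\in J}t_i,\qquad t_\emptyset=\mathbf 1.$$
On the cube, $e^{w_l\cdot s}=C_l\prod_i(1+s_i\tanh w_{li})$, where $C_l=\prod_i\cosh w_{li}$. Define $\beta(z)=\sum_la_lC_lz_l$. Comparing multilinear coefficients in (4) gives
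$$\beta(t_i)=c,\qquad\beta(t_J)=0\quad\text{for odd }|J|\ge3.\tag{5}$$

**Step 2: Select coordinates.** For $I\subseteq[d]$, let
$$A_I=\operatorname{span}\{t_J:\ J\subseteq I,\ |J|\text{ even}\}.$$
Start from $I=\emptyset$. As long as adding some two new indices enlarges $A_I$, add such a pair. After $h$ steps, $|I|=2h$ and $\dim A_I\ge h+1$. We show that the final set satisfies
$$d-|I|\le k,\tag{6}$$
so that the process makes at least $\lceil(d-k)/2\rceil$ steps.

If $d-|I|\le2$, then (6) follows from (i). Suppose that $d-|I|\ge3$. Since the process has stopped,
$$t_jt_{j'}A_I\subseteq A_I\qquad\text{for distinct }j,j'\notin I.$$
For $z=\sum_Jz_Jt_J\in A_I$ and $i\notin I$, (5) gives $\beta(zt_i)=cz_\emptyset$. Hence $\varepsilon(z)=\beta(zt_i)/c$ is a linear functional on $A_I$ that does not depend on $i\notin I$, and $\varepsilon(\mathbf 1)=1$. Choosing $i$ different from $j,j'$ and using (5) again gives
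$$\varepsilon(t_jt_{j'}z)=0\qquad(z\in A_I).$$

Let $y=\sum(t_jt_{j'})^2$, summed over pairs $j<j'$ outside $I$. The last two displays give $yA_I\subseteq A_I\cap\ker\varepsilon$. Choose a polynomial $P$ with $P(0)=1$ that vanishes at the nonzero entries of $y$. Then $P(y)\in A_I$ and $\varepsilon(P(y))=1$. Therefore $\beta(P(y)t_i)\ne0$ for every $i\notin I$.

It follows that for each $i\notin I$, some neuron $l$ has $y_l=0$ and $w_{li}\ne0$. But $y_l=0$ means that $w_l$ has at most one nonzero entry outside $I$. Different indices $i$ thus give different neurons, which proves (6).

**Step 3: Count tangent functions.** Now let $I$ be the set after $h$ steps. Up to a positive factor, the multilinear coefficients of $\cosh(w_{l,I}\cdot s_I)$ are the numbers $(t_J)_l$ with $J\subseteq I$ of even size. These functions therefore span a space of dimension $\dim A_I\ge h+1$. Choose $h+1$ independent ones.

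For a chosen $l$ and $j\notin I$, averaging $s_j\cosh(w_l\cdot s)$ over the reflection $s_I\mapsto-s_I$ gives
$$\cosh(w_{l,I}\cdot s_I)\cdot s_j\cosh(w_{l,I^c}\cdot s_{I^c}).$$
The first factors are independent as $l$ varies. For fixed $l$, the second factors are independent as $j$ varies, because $\cosh>0$. The two factors involve disjoint variables, so these $(h+1)(d-2h)$ functions are independent. Averaging is linear, so the original functions are independent as well. ∎

### B.2 Rank estimate

*Proof of Theorem 1.* **Step 1: Upper bound.** Let $d/2\le m\le d$ and $b=d-m$. Merge $b$ disjoint pairs by (3). The tangent space lies in the span of:

- the $m$ neurons;
- the $d$ functions $x_j\sigma'(r)$;
- for each merged pair $\{i,i'\}$, the $d$ functions $x_j\sigma'((x_i+x_{i'})/2)$.

Each pair satisfies
$$(x_i+x_{i'})\,\sigma'\big((x_i+x_{i'})/2\big)=(x_i+x_{i'})\,\sigma'(r),$$
so it adds at most $d-1$ dimensions. Hence
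$$R_m\le m+d+b(d-1)=2d+b(d-2).$$
By monotonicity, $R_m\le2d$ for all $m\ge d$.

**Step 2: Lower bound.** By Lemma 1, it suffices to consider a reduced representation with $k\le m$ neurons. By Lemma 2, we may replace $\tanh$ by $\sinh$ in both the network and the target without changing the rank. Setting $r=1$ gives (4) with $c=\sinh1$. Thus $k\ge d/2$, and $m_{\min}=d/2$.

Write $T_\theta=T^0+T^1$, where $T^0$ is spanned by the neurons and $T^1$ by the functions $x_j\cosh(w_l\cdot x)$. On each line $x=rs$, an element of $T^0$ is a combination of exponentials in $r$, and an element of $T^1$ is $r$ times such a combination. Hence $T^0\cap T^1=0$, and
$$\dim T_\theta=k+\dim T^1.$$
Restriction to $r=1$ shows that the bounds of Lemma 3(ii) apply to $\dim T^1$.

If $k\ge d$, the case $h=0$ gives $\dim T_\theta\ge2d$. If $k<d$, the case $h=1$ gives $\dim T_\theta\ge d/2+2(d-2)>2d$. Therefore $R_\infty=2d$ and $m_{\rm opt}=d$.

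Finally, let $m<d$, $b=d-m$ and $h=\lceil b/2\rceil$. The bound $(h+1)(d-2h)$ equals $(b+2)m/2$ for even $b$, and $(b+3)(m-1)/2$ for odd $b$. Both are at least $bm/2$, since $m\ge\max(b,2)$. ∎

*Proof of Corollary 1.* The second assertion follows from $R_{d/2}\ge d^2/8$. For the first, use the unmerged representation, padded with zero neurons. Its tangent space has the basis $\{\sigma(r)s_j,\ r\sigma'(r)s_j\}_{j\in[d]}$.

A uniform random $d\times d$ sign matrix is invertible with probability tending to $1$ [11]. So we may assume that the first $d$ patterns form a basis, and so do the last $d$. The determinant of the evaluation matrix is analytic in the $2d$ amplitudes. It is nonzero when the first $d$ amplitudes equal $r$, the others equal $r'$, and
$$\sigma(r)\,r'\sigma'(r')\ne\sigma(r')\,r\sigma'(r).$$
Such $r,r'$ exist, so the determinant is nonzero almost surely. ∎

**Remark 1 (biases).** The constant $1$ and the functions $\tanh(\omega r+b)$, for distinct pairs $(\omega,b)$ with $\omega>0$, are linearly independent [12]. Apply this on each line of $\Omega$. In any representation of $f^*$ with hidden biases, the neurons with zero bias must then already sum to $f^*$. So all lower bounds persist. At width $d$, the bias derivatives add only the function $\sigma'(r)$, and the model rank is at most $2d+1$.

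## Appendix C. Details for NNs on $\mathbb R^d$

### C.1 Theoretical preparation

Let $S_p$ be the space of real forms of degree $p$ in $d$ variables. We use three standard facts.

**(F1)** For linear forms $\ell,\ell'$, the product $\ell^{p-1}\ell'$ is a combination of $p+1$ powers $(\ell+t\ell')^p$, by interpolation in $t$. Also, the $p$-th powers of linear forms in any given variables span all forms of degree $p$ in those variables.

**(F2)** Distinct monomials are orthogonal for the inner product $\langle g,f\rangle=g(\partial)f/p!$ on $S_p$, and $\langle g,(w\cdot x)^p\rangle=g(w)$. Hence, for $\sigma(t)=t^p$ and all $a_l\neq0$,
$$T_\theta=\sum_l(w_l\cdot x)^{p-1}S_1,\qquad T_\theta^\perp=\{g:\ \nabla g(w_l)=0\text{ for all }l\}.$$
We may rescale the $w_l$ so that all $a_l=\pm1$.

**(F3)** For $p\ge3$ and $d\ge6$, a generic parameter of width $\lceil N/d\rceil$ has $T_\theta=S_p$. This is the Alexander–Hirschowitz theorem [9]. The forms representable at that width therefore contain a nonempty open set $O$. Since $O-O$ is a neighborhood of $0$, width $2\lceil N/d\rceil$ represents every form, as in [10].

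The next lemma is an algebraic version of Sard's theorem.

**Lemma 4 (generic targets).** *Let $\sigma(t)=t^p$ and $f^*=\sum_\mu c_\mu\phi_\mu$. Suppose that the forms $\phi_\mu$ have algebraic coefficients and that the $c_\mu$ are algebraically independent over $\mathbb Q$. Then $T_\theta$ contains every $\phi_\mu$, for every representation $\theta$ of $f^*$.*

*Proof.* In characteristic zero, $\partial/\partial c_\mu$ extends to a derivation of $\mathbb R$, which vanishes on algebraic numbers. Apply it to the coefficients of the identity $f^*=\sum_la_l(w_l\cdot x)^p$. The left side becomes $\phi_\mu$, and the right side becomes an element of $T_\theta$. ∎

### C.2 Proof of Theorem 2

Take a reduced representation $\theta$ with $\dim T_\theta=R_\infty$.

(i) Suppose that its nonzero input weights form $q$ classes up to sign. Then $q\geq1$, and there are at most $2q+1\le3q$ neurons. By [1, Proposition 2], the functions $\sigma(w\cdot x)$ and $\sigma'(w\cdot x)x_j$ are linearly independent when $\sigma$ is analytic and nonpolynomial and the weights $w$ are nonzero and distinct up to sign. Thus $R_\infty\ge q(d+1)$, whereas $R_{m_{\min}}\le3q(d+1)$.

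(ii) Write $\sigma(t)=\sum_j\sigma_jt^j$. For $j\ge1$ with $\sigma_j\ne0$, let $U_j=\operatorname{span}_l(w_l\cdot x)^{j-1}$. The degree-$j$ parts of the elements of $T_\theta$ span $S_1U_j$.

Fix a monomial order. Multiplying a leading monomial of $U_j$ by any variable gives a leading monomial of $S_1U_j$, and each product arises at most $j$ times. Hence
$$R_\infty\ge\dim S_1U_j\ge(d/j)\dim U_j.$$

The degree-$j$ part of $f^*$ lies in $S_1U_j$, and $U_j$ has a basis of powers. By (F1), that part is a combination of at most $j(j+1)R_\infty/d$ powers $\ell^j$. By interpolation in $t$, each $\ell^j$ is a combination of $p+1$ neurons $\sigma(t\ell)$. The constant part needs at most one more neuron.

Since $f^*$ is nonconstant, some $\sigma'(w_l\cdot x)$ is not identically zero, so $R_\infty\ge d$. Summing over $j$ gives
$$m_{\min}\le\Big(1+\tfrac13p(p+1)^2(p+2)\Big)R_\infty/d.$$
Using $R_{m_{\min}}\le2d\,m_{\min}$, we obtain $G\le2+\frac23p(p+1)^2(p+2)\le(p+1)^4$. ∎

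### C.3 Proof of Theorem 3

(i) The case $p=1$ is immediate. For $p=2$, a reduced representation has $T_\theta=S_1\operatorname{span}_l(w_l\cdot x)$. The span of the $w_l$ contains the range of the symmetric matrix of $f^*$. The spectral decomposition attains equality and has minimal width.

(ii) Fix a small $\delta>0$, depending only on $p$, with $\delta^{p-1}\le1/(2p!)$. Call the first $u=\lfloor\delta d\rfloor$ variables *marked*. Let $L$ be spanned by the degree-$p$ monomials with at most $p-2$ marked factors, counted with multiplicity. Then $L^\perp$ is spanned by the other monomials, and
$$\dim L^\perp\le u^{p-1}d\le N/2.$$

**Step 1: Choose the target.** By (F1), every element of $L^\perp$ is a sum of at most $u^{p-1}$ products $\ell^{p-1}\ell'$. It is therefore representable at width $(p+1)u^{p-1}$. Consequently, the orthogonal projection onto $L$ of the set $O$ in (F3) consists of forms representable at width
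$$K=\lceil N/d\rceil+(p+1)u^{p-1}.$$
This projection is open in $L$. Choose $f^*$ in it whose $\dim L$ coefficients are algebraically independent.

**Step 2: Bound the rank of a wide representation.** Write each monomial of $f^*$ as a combination of powers of linear forms in its own variables. Each neuron then involves at most $p-2$ marked variables. So no tangent function contains a product of $p$ distinct marked variables, and
$$R_\infty\le N-\binom up.\tag{7}$$

**Step 3: Most weights of a narrow representation are independent.** Take any reduced representation $\theta$ with $k\le K$ neurons, normalized so that $a_l=\pm1$. Let $F_j$ be the field generated over $\mathbb Q$ by the entries of $w_1,\dots,w_j$. Put
$$e_j=d-\operatorname{trdeg}(F_j/F_{j-1})\ge0.$$
The field $F_k$ contains the coefficients of $f^*$, so its transcendence degree is at least $\dim L$. Therefore
$$k\ge\frac{\dim L}d\ge\frac{d^{p-1}}{2p!},\qquad\sum_je_j\le Kd-\dim L\le(p+3)u^{p-1}d.$$
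By Markov's inequality, at least $k/2$ indices satisfy $e_j\le C\delta^{p-1}d$, where $C=4(p+3)p!$. Call these indices *good*.

**Step 4: Estimate the contribution of one neuron.** Define
$$\Lambda_j=\{g\in L^\perp:\ \nabla g(w_1)=\dots=\nabla g(w_j)=0\},\qquad\lambda_j=\dim\Lambda_j.$$
Lemma 4 gives $T_\theta^\perp\subseteq L^\perp$. By (F2), $\dim T_\theta=N-\lambda_k$. Let $\Delta=u^{p-2}d$. We claim that
$$\lambda_{j-1}\le\Delta(\lambda_{j-1}-\lambda_j)+e_j^2d^{p-2}.\tag{8}$$

The space $\{\nabla g(w_j):g\in\Lambda_{j-1}\}$ has dimension $\lambda_{j-1}-\lambda_j$. Choose a set $E$ of that many coordinates onto which it projects injectively. Also choose a set $D$ of $e_j$ coordinates such that the entries of $w_j$ outside $D$ are algebraically independent over $F_{j-1}$.

Let $W$ be spanned by the monomials of $L^\perp$ with no factor in $E$ and at most one factor in $D$, counted with multiplicity. Each variable occurs in at most $\Delta$ monomials of $L^\perp$. So the codimension of $W$ in $L^\perp$ is at most the right side of (8). It remains to show that $\Lambda_{j-1}\cap W=0$.

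This intersection is defined by linear equations over $F_{j-1}$. If it is nonzero, it contains some $g\ne0$ with coefficients in $F_{j-1}$. Since $g$ involves no variable in $E$, the vector $\nabla g(w_j)$ vanishes on $E$. By the choice of $E$, it vanishes entirely.

For $i\in D$, the polynomial $\partial_ig$ involves only variables outside $D$ and vanishes at $w_j$. Algebraic independence forces $\partial_ig=0$. Thus $g$ involves no variable in $D$. The same argument now shows that all its other partial derivatives are zero. Hence $g=0$, a contradiction. This proves (8).

**Step 5: Iterate.** Put $B=C^2\delta^{2p-2}d^p$. For a good index, (8) gives
$$\lambda_j-B\le(1-1/\Delta)(\lambda_{j-1}-B).$$
For every index, $\lambda_j\le\lambda_{j-1}$. Consequently,
$$\lambda_k\le B+\lambda_0e^{-k/(2\Delta)}\le\Big[C^2\delta^{2p-2}+\delta^{p-1}\exp\Big(-\frac1{4p!\,\delta^{p-2}}\Big)\Big]d^p.$$
Since $p\ge3$, the bracket is $o(\delta^p)$ as $\delta\to0$. Fix $\delta$ so that it is at most $\delta^p/(3p!)$. As $m_{\min}\le K$, we obtain
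$$R_{m_{\min}}\ge N-\frac{\delta^pd^p}{3p!}.$$
Finally, $\binom up=(1+o(1))\delta^pd^p/p!$ as $d\to\infty$. Together with (7), this gives the first inequality of the theorem with $c_p=\delta^p/(2p!)$. The second follows from $R_{m_{\min}}\le N\le d^p$. ∎

### C.4 Proof of Theorem 4

Put $\nu=d+1$. Identify $\mathbb R^d$ with $H=\{w\in\mathbb R^\nu:\sum_cw_c=0\}$, using an orthonormal basis with algebraic entries. On $H$, consider the generalized Segre cubic
$$g(w)=\sum_{c=1}^\nu w_c^3.$$
Its gradient along $H$ vanishes exactly when all $w_c^2$ are equal. These points are the multiples of the vectors in $\mathcal B=H\cap\{\pm1\}^\nu$. Define
$$L=\operatorname{span}\{(w\cdot x)^3:\ w\in\mathcal B\},\qquad f^*=\sum_{w\in\mathcal B}\alpha_w(w\cdot x)^3,$$
where the $\alpha_w$ are algebraically independent.

**Step 1: Compute $\dim L$.** By (F2), $\dim L$ is the dimension of the space of restrictions of cubic forms to $\mathcal B$. Since $w_c^3=w_c$ on $\mathcal B$, these are the restrictions of the odd polynomials of degree at most $3$.

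For $j\le\nu/2$, the restrictions of all polynomials of degree at most $j$ form a space of dimension $\binom\nu j$. This is the full-rank theorem for inclusion matrices [13]. For $j=2$, the odd part has dimension $\nu-1$. The even parts for $j=2$ and $j=3$ coincide. Since $N=\binom\nu3+\binom\nu2$, we obtain
$$\dim L=\binom\nu3-\binom\nu2+(\nu-1)=N-d^2.$$

**Step 2: Find tangent functions common to all representations.** For $M\in\operatorname{End}(H)$, put
$$D_Mf^*=\frac{\mathrm d}{\mathrm dt}f^*(x+tM^{\mathsf T}x)\Big|_{t=0}.$$
This function lies in $T_\theta$ for every representation $\theta$, since it results from moving each $w_l$ in the direction $Mw_l$. By Lemma 4, every $T_\theta$ therefore contains
$$Y=L+\{D_Mf^*:\ M\in\operatorname{End}(H)\}.$$
Applying this to the defining representation of $f^*$ gives $Y\subseteq g^\perp$.

The cubic $h_M(w)=\sum_cw_c^2(Mw)_c$ vanishes on $\mathcal B$, so it is orthogonal to $L$. Using $w_c^2=1$ and $MM'w\in H$, we find
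$$\langle h_M,D_{M'}f^*\rangle=\sum_w\alpha_w\nabla h_M(w)\cdot M'w=2Q_\alpha(M,M'),$$
where
$$Q_\alpha(M,M')=\sum_{w\in\mathcal B}\alpha_w\sum_cw_c(Mw)_c(M'w)_c.$$
Thus $\dim Y\ge N-d^2+\operatorname{rank}Q_\alpha$. To prove $Y=g^\perp$, it suffices to find one special value of $\alpha$ with $\operatorname{rank}Q_\alpha=d^2-1$, because the rank at our generic value is no smaller.

**Step 3: Compute the rank of $Q_\alpha$.** Write $(Mw)_c=M_c\cdot w$. This identifies $\operatorname{End}(H)$ with the tuples $(M_c)\in H^\nu$ of sum zero. Then
$$Q_\alpha(M,M')=\sum_cM'_c\cdot\Phi_cM_c,\qquad\Phi_c=\sum_w\alpha_ww_c\,ww^{\mathsf T}\in\operatorname{End}(H).$$
So $M$ lies in the kernel of $Q_\alpha$ exactly when $\Phi_cM_c$ is the same vector $v$ for all $c$. If all $\Phi_c$ are invertible, the map $M\mapsto v$ identifies this kernel with the kernel of $\Psi=\sum_c\Phi_c^{-1}$.

Take $\alpha_w=(\nu-1)w_1/(\nu|\mathcal B|)$. For uniform $w\in\mathcal B$, the identity $\sum_cw_c=0$ gives
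$$\mathbb E\,w_1w_2=-\frac1{\nu-1},\qquad\mathbb E\,w_1w_2w_3w_4=\frac3{(\nu-1)(\nu-3)}.$$
It follows that $\Phi_1$ is the identity on $H$. For $c\ne1$, the operator $\Phi_c$ has:

- eigenvalue $-1$ on the difference of the first and $c$-th coordinate vectors;
- eigenvalue $-1/(\nu-3)$ on the $(\nu-3)$-dimensional space of vectors in $H$ that vanish at coordinates $1$ and $c$;
- one further eigenvalue, which is $1$ because the trace is $-1$.

Hence all $\Phi_c$ are invertible, and
$$\operatorname{tr}\Psi=(\nu-1)\big(1-(\nu-3)^2\big)\ne0.$$

The symmetric operator $\Psi$ commutes with permutations of the coordinates $2,\dots,\nu$. Under these permutations, $H$ is the sum of a fixed line and an irreducible complement, so $\Psi$ is scalar on each. The identity map lies in the kernel of $Q_\alpha$, and its vector $v=M_1$ spans the fixed line. The scalar on that line is therefore zero, and the trace shows that the other scalar is nonzero. The kernel has dimension one, and $Y=g^\perp$.

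**Step 4: Determine the model rank at each width.** Every representation has rank $N$ or $N-1$. Suppose that a reduced representation has rank $N-1$. Then $T_\theta=g^\perp$. By (F2), its weights are multiples of the vectors in some subset $\mathcal B'\subseteq\mathcal B$, so $f^*$ is a combination of the cubes $(w\cdot x)^3$ with $w\in\mathcal B'$. Applying the derivations from Lemma 4 to this identity shows that these cubes span $L$. The width is therefore at least $N-d^2$.

Conversely, choose a basis of $L$ among the cubes indexed by $\mathcal B$. It represents $f^*$ with $N-d^2$ neurons, and its tangent space is contained in $g^\perp$. This proves the formula for $R_m$. The bound on $m_{\rm opt}/m_{\min}$ follows from (F3). ∎
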